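\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\e}{{\rm e}}
\newcommand{\HH}{{\rm H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\smin}{\sigma_{\min}}

\title{A sharp lower bound of $\e$ linear solves per eigenvalue\\
for trapezoidal contour integral-based eigensolvers\\ on Gaussian pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complex moments let contour integral-based eigensolvers work with fewer right-hand sides.
We determine where this saving ends for $n\times n$ complex Gaussian pencils and the $N$-point trapezoidal rule on a circle about the origin enclosing $m$ eigenvalues on average.
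We assume exact arithmetic and $\log^2 n\ll N\ll m\ll n$.
Every algorithm that allots equally many shifted linear solves to each quadrature point needs $(\e-o(1))m$ solves, where $\e=2.718\ldots$, to locate the enclosed eigenvalues to accuracy $n^{-20}$.
The algorithm may be adaptive and randomized, may process the solutions arbitrarily, and has one free product with the pencil per solve; adjoint operations are excluded.
A single sweep of the block Sakurai--Sugiura construction with $N$ moments, followed by residual minimization, attains the bound.
If the points are moved to a circle of half the radius, $(1+o(1))m$ solves suffice.
\end{abstract}

\section{Introduction}
We study how many linear systems must be solved in order to find the eigenvalues of
\begin{equation}
 A\bm x_i=\lambda_iB\bm x_i,\qquad A,B\in\CC^{n\times n},\qquad \|\bm x_i\|=1,
 \label{eq:gep}
\end{equation}
that lie in a disk $\Omega$, when the shifts of these systems are quadrature points on the boundary $\Gamma$ of $\Omega$.

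Methods of this kind go back to Sakurai and Sugiura \cite{SS}.
They include the block Sakurai--Sugiura (SS) methods \cite{ISN,IS}, Polizzi's FEAST \cite{Polizzi} and Beyn's method \cite{Beyn}.
Imakura, Du and Sakurai \cite{IDS} showed that all of them are projection methods on one family of subspaces $\mathcal R(\widehat S^{(\ell)})$.
Its parameters are the numbers $N$ of quadrature points, $L$ of right-hand sides, $M$ of moments and $\ell$ of sweeps, and its cost is $NL\ell$ solves.
For diagonalizable pencils, their error bound \cite{IDSerr,IDS} reads
\begin{equation}
 \|(I-\mathcal P^{(\ell)})\bm x_i\|\le\alpha\beta_i
 \left|\frac{f(\lambda_{LM+1})}{f(\lambda_i)}\right|^{\ell}.
 \label{eq:old}
\end{equation}
Here, $\mathcal P^{(\ell)}$ is the orthogonal projector onto the subspace, $f$ is the filter function, the eigenvalues are ordered by decreasing $|f|$, $\alpha$ is the condition number of the eigenvectors, and $\beta_i$ depends on a block Krylov matrix.
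The ratio in \eqref{eq:old} involves $L$ and $M$ only through $LM$.
Accordingly, the experiments in \cite{IDS} keep $LM$ fixed and save a factor of 16 in solves by raising $M$ from 1 to 16.
If $\beta_i$ were harmless, one could continue to $M=N$ and obtain $m$ eigenvalues from little more than $m$ solves.

Later work has approached this trade-off from several sides.
Huber et al.\ \cite{Huber} reduced the number of solves by heuristics that combine moments, restarts and locking.
Filters that are optimal, or asymptotically optimal, among rational functions were identified by G\"uttel et al.\ \cite{GPTV} for intervals and by Chen and Li \cite{CL} for disks.
For symmetric matrices, Chen et al.\ \cite{CEMMR} and Kressner and Shao \cite{KS} bounded the counterpart of $\beta_i$ in terms of eigenvalue gaps.
The bound in \cite{KS} has the optimal gap exponent and a prefactor exponential in the number of wanted eigenvalues.
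Closest in spirit to our question are the works of Kuijlaars \cite{Kuijlaars} and of Beckermann, G\"uttel and Vandebril \cite{BGV}, who used potential theory to describe the eigenvalues found by single-vector polynomial and rational Krylov methods for Hermitian matrices.
All these results concern particular methods or filters.
Lower bounds against arbitrary algorithms have been developed for matrix--vector products \cite{SER,BHSW,DEM}, but they do not limit algorithms that can solve shifted systems.

In this paper, we prove a lower bound of the latter type for contour integral-based eigensolvers, and show that its constant is exact.
Let $A$ and $B$ be independent complex Gaussian matrices, let $\Omega$ be centered at the origin and contain $m$ eigenvalues on average, and use the trapezoidal points on $\Gamma$.
Suppose that $\log^2n\ll m\ll n$ and $N\gg\log^2(n/m)$, and fix $\delta>0$.
We show that an algorithm with a budget of $(\e-\delta)m$ solves, divided equally among the points, locates the eigenvalues in $\Omega$ to accuracy $n^{-20}$ with probability tending to zero (Theorem~\ref{thm:lower}).
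Its right-hand sides may be chosen adaptively, and it need not be a projection method.
It may also make as many products with the pencil as its budget of solves, but no adjoint operations.
Thus no choice of weights, moments, restarts, locking or extraction can bring the cost below $\e$ solves per eigenvalue in this setting.

Conversely, for Gaussian pencils and $M\gg\log n$, we prove a version of \eqref{eq:old} in which $\alpha\beta_i$ is replaced by $\e^{M/2}$, up to lower-order terms in the exponent, for every block size (Theorem~\ref{thm:error}).
If in addition $\log n\ll N\ll m$, one sweep with $M=N$ therefore matches the lower bound (Theorem~\ref{thm:sharp}).
The same estimate shows that $(1+o(1))m$ solves suffice if the points are moved well inside $\Omega$.
The factor $\e$ is thus the price of integrating along the boundary of the target region.
To our knowledge, this constant has not been identified before, either as an upper or as a lower bound.
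All our results are for exact arithmetic.

Section~\ref{sec:setting} specifies the pencils and the algorithms, and Section~\ref{sec:prelim} collects probabilistic tools.
The lower bound is proved in Section~\ref{sec:lower}.
Section~\ref{sec:error} contains the matching error analysis, and Section~\ref{sec:conclusions} lists what remains open.

We use the following notation.
The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\mathcal R(V)$ is the range of $V$, and $\mathcal K_M^\square(C,V):=\mathcal R([V,CV,\dots,C^{M-1}V])$.
A \emph{Gaussian} matrix or vector has independent entries with density $\pi^{-1}\e^{-|w|^2}$ on $\CC$.
The variable $\gamma_k$ has density $x^{k-1}\e^{-x}/(k-1)!$ on $x>0$.
We write $\log_+x:=\max\{\log x,0\}$, and $a\ll b$ means $a/b\to0$ as $n\to\infty$.
Constants in $O(\cdot)$ are absolute.

\section{Contour integral-based eigensolvers for Gaussian pencils}
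\label{sec:setting}
\subsection{Gaussian pencils}
Let $A,B\in\CC^{n\times n}$ be independent and Gaussian.
Almost surely, they are nonsingular and $C:=B^{-1}A$ has simple eigenvalues, so that
\[
 C=\sum_{i=1}^n\lambda_i\bm x_i\widetilde{\bm x}_i^\HH,\qquad
 \widetilde{\bm x}_j^\HH\bm x_i=\delta_{ij}.
\]
The distribution of the eigenvalues is known.
\begin{theorem}[Krishnapur \cite{Krishnapur}]
\label{thm:spherical}
The eigenvalues of a Gaussian pencil form a determinantal point process with kernel $(1+z\overline w)^{n-1}$ with respect to $\frac n\pi(1+|z|^2)^{-n-1}{\rm d}^2z$.
\end{theorem}
Hence their mean counting measure is ${\rm d}\mu=\frac n\pi(1+|z|^2)^{-2}{\rm d}^2z$.
By Hadamard's inequality, the mean counting measure of ordered $k$-tuples of distinct eigenvalues is at most $\mu^{\otimes k}$.
Expanding the products, we obtain, for nonnegative functions $u$ and $w$,
\begin{align}
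 \E\prod_i\bigl(1+u(\lambda_i)\bigr)&\le\exp\int u\,{\rm d}\mu,
 \label{eq:poisson1}\\
 \E\sum_iw(\lambda_i)\prod_{j\ne i}\bigl(1+u(\lambda_i,\lambda_j)\bigr)
 &\le\int w(x)\exp\Bigl(\int u(x,y)\,{\rm d}\mu(y)\Bigr){\rm d}\mu(x).
 \label{eq:poisson2}
\end{align}
We take $\Omega=\{|z|<\rho\}$ with $\rho\le1$, and put
\[
 p:=\frac{\rho^2}{1+\rho^2},\qquad m:=\mu(\Omega)=np.
\]
The number of eigenvalues in $\Omega$ has mean $m$ and variance at most $m$.

\subsection{The block SS subspace}
The trapezoidal rule on $\Gamma$ has points $z_j=\rho\,\e^{2\pi{\rm i}j/N}$ and weights $\omega_j=z_j/N$, $j=1,\dots,N$.
Starting from $\widehat S_0^{(0)}=V\in\CC^{n\times L}$, one computes
\[
 \widehat S_k^{(\ell)}:=\sum_{j=1}^N\omega_jz_j^k(z_jB-A)^{-1}B\widehat S_0^{(\ell-1)},\qquad
 \widehat S^{(\ell)}:=[\widehat S_0^{(\ell)},\dots,\widehat S_{M-1}^{(\ell)}].
\]
Partial fractions give $\sum_j\omega_jz_j^k/(z_j-\lambda)=\lambda^kf(\lambda)$ for $0\le k<N$, where $f(\lambda)=1/(1-(\lambda/\rho)^N)$.
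Thus, as in \cite{IDS},
\begin{equation}
 \mathcal R(\widehat S^{(\ell)})=f(C)^\ell\,\mathcal K_M^\square(C,V),\qquad M\le N.
 \label{eq:krylov}
\end{equation}

\subsection{A general class of algorithms}
\begin{definition}
\label{def:alg}
Let $N$ and $K$ be positive integers.
An \emph{$(N,K)$-algorithm} accesses the pencil only through two operations.
\begin{itemize}
\item A \emph{solve}: it chooses $j$ and $\bm v$, and receives $\bm y=(z_jB-A)^{-1}\bm v$, $A\bm y$ and $B\bm y$.
\item A \emph{product}: it chooses $\bm y$, and receives $A\bm y$ and $B\bm y$.
\end{itemize}
It makes at most $K$ solves at each point $z_j$ and at most $NK$ products, in any order, and then outputs at most $n$ complex numbers.
All choices and outputs are arbitrary measurable functions of the earlier answers and of a random seed independent of the pencil.
The algorithm \emph{succeeds} if every eigenvalue in $\Omega$ is within $n^{-20}$ of some output.
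\end{definition}
Eigenvectors are not required, and spurious outputs are allowed.
With the trapezoidal rule, every method in \cite{IDS} is an $(N,L\ell)$-algorithm.
Restarts, locking and changes of block size are also covered, because each sweep uses all points equally.
If each point has its own processor, $K$ is the number of solves per processor.

\section{Theoretical preliminaries for the lower bound}
\label{sec:prelim}
After a solve, the unknown part of the pencil is no longer Gaussian.
It belongs to the following larger class.
\begin{definition}
A random vector $\bm w\in\CC^k$ is \emph{tilted Gaussian} with polynomial $P\ne0$ if its density is proportional to $|P(\bm w)|^2\e^{-\|\bm w\|^2}$.
Here, $P$ is a polynomial in $\bm w$, without complex conjugates.
\end{definition}
This class is preserved by unitary changes of coordinates and by conditioning on some of the coordinates.
The next proposition consists of standard facts about the Bargmann space \cite{Bargmann}.

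\begin{proposition}
\label{prop:tilt}
Let $\bm w\in\CC^k$ be tilted Gaussian with polynomial $P$, and let $\bm b\in\CC^k$.
\begin{enumerate}
\item[(i)] If $\Pi$ is an orthogonal projector of rank $j\ge1$, then $\|\Pi(\bm w-\bm b)\|^2$ stochastically dominates $\gamma_j$.
\item[(ii)] If $\bm g\in\CC^k$ is Gaussian, then $\E|P(\bm g)|^2\ge|P(\bm b)|^2\e^{-\|\bm b\|^2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
By conditioning, we may take $\Pi=I$ in (i).
The entire function $F(\bm u):=P(\bm b+\bm u)\e^{-\bm b^\HH\bm u-\|\bm b\|^2/2}$ satisfies
\[
 |F(\bm u)|^2\e^{-\|\bm u\|^2}=|P(\bm b+\bm u)|^2\e^{-\|\bm b+\bm u\|^2}.
\]
Its homogeneous parts are orthogonal on every sphere about the origin.
The mean of $|F|^2$ over $\|\bm u\|^2=x$ is therefore $\sum_{s\ge0}a_sx^s$, with $a_s\ge0$ and $a_0=|F(\bm 0)|^2$.
So $\|\bm w-\bm b\|^2$ is a mixture of the variables $\gamma_{k+s}$, which gives (i).
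Keeping only the term $s=0$ in the integral of the displayed function gives (ii).
\end{proof}

For a matrix $T$ of full column rank and $\eta>0$, define
\[
 \LL_\eta(T):=\sum_i\log_+\frac{\eta}{\sigma_i(T)}.
\]
Then $\exp\LL_\eta(T)$ is the maximum over $j\ge0$ of $\eta^j$ divided by the product of the $j$ smallest singular values.
For nonsingular square matrices this product is $\|\wedge^jT^{-1}\|^{-1}$, which is supermultiplicative.
Together with interlacing, this gives
\begin{equation}
 \LL_{\eta\eta'}(T_1T_2)\le\LL_\eta(T_1)+\LL_{\eta'}(T_2),\qquad
 \LL_\eta(TY)\le\LL_\eta(T),
 \label{eq:subadd}
\end{equation}
for square $T_1,T_2$ and for $Y$ with orthonormal columns.

\begin{proposition}
\label{prop:sing}
Let $T=T_0+Z\in\CC^{k\times k}$, where $T_0$ is fixed.
\begin{enumerate}
\item[(i)] If the entries of $Z$ are distinct coordinates of a tilted Gaussian vector, then $\Pr[\smin(T)\le s]\le k^2s^2$.
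\item[(ii)] If $Z$ is Gaussian, then $\E\exp\LL_\eta(T)\le\exp\bigl(3(\eta k)^{2/3}\bigr)$.
\end{enumerate}
\end{proposition}
\begin{proof}
If $\smin(T)\le s$, then some column is within $\sqrt k\,s$ of the span of the others.
Condition on all coordinates outside a given column.
By Proposition~\ref{prop:tilt}(i), this event has probability at most $\Pr[\gamma_1\le ks^2]\le ks^2$ for that column.
This proves (i).

The product of the $j$ largest eigenvalues of $(T^\HH T)^{-1}$ is at most the sum of its principal minors of order $j$.
Hence
\[
 \exp\LL_\eta(T)\le\sum_{J\subset\{1,\dots,k\}}\eta^{|J|}\det\bigl([(T^\HH T)^{-1}]_{J,J}\bigr)^{1/2}.
\]
Append the columns in $J$, one at a time, to the columns outside $J$.
By Jacobi's identity, the square root above is the reciprocal of the product of the distances of each appended column from the span of its predecessors.
These spans have codimensions $|J|,\dots,1$.
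Proposition~\ref{prop:tilt}(i) and $\E\gamma_i^{-1/2}\le2/\sqrt i$ bound its expectation by $2^{|J|}/\sqrt{|J|!}$.
Therefore
\[
 \E\exp\LL_\eta(T)\le\sum_{j\ge0}\frac{(2\eta k)^j}{(j!)^{3/2}}
 \le\Bigl(\sum_{j\ge0}\frac{(2\eta k)^{2j/3}}{j!}\Bigr)^{3/2}
 \le\exp\bigl(3(\eta k)^{2/3}\bigr).\qedhere
\]
\end{proof}

For fixed $z$, the matrix $(zB-A)/\sqrt{1+|z|^2}$ is Gaussian, so both bounds of Proposition~\ref{prop:sing} hold for $zB-A$.

\begin{proposition}
\label{prop:regular}
With probability $1-O(1/n)$,
\begin{equation}
 \|A\|,\|B\|\le3\sqrt n,\qquad\smin(B)\ge n^{-2},\qquad\max_i\|\widetilde{\bm x}_i\|\le n^3.
 \label{eq:regular}
\end{equation}
\end{proposition}
\begin{proof}
A real standard Gaussian matrix of order $n$ has norm above $2\sqrt n+t$ with probability at most $\e^{-t^2/2}$ \cite{DS}.
Applied to the real and imaginary parts, this gives the first bounds.
The second follows from Proposition~\ref{prop:sing}(i).

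For the third, we use the area argument of Banks et al.\ \cite{BKMS}.
On the event $\|B\|\le3\sqrt n$, the inequality $\|(zI-C)^{-1}\|\ge1/s$ implies $\smin(zB-A)\le3\sqrt n\,s$, which has probability at most $9n^3s^2$.
So the area of $\{|z|<n:\|(zI-C)^{-1}\|\ge1/s\}$, multiplied by the indicator of that event, has expectation at most $9\pi n^5s^2$.
As $s\to0$, this area divided by $\pi s^2$ tends almost surely to $\sum_{|\lambda_i|<n}\|\widetilde{\bm x}_i\|^2$.
By Fatou's lemma and Markov's inequality, the sum exceeds $n^6$ with probability $O(1/n)$.
Finally, $\mu(\{|z|\ge n\})\le1/n$.
\end{proof}

\section{Lower bound on the number of linear solves}
\label{sec:lower}
Fix $0<\delta<1/2$.
In this section we assume
\begin{equation}
 c_\delta\log^2n\le m\le n/c_\delta,\qquad
 N\ge c_\delta\log^2(n/m),\qquad NK\le(\e-\delta)m,
 \label{eq:regime}
\end{equation}
where $c_\delta$ is a sufficiently large constant depending only on $\delta$.
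In particular, $n$ and $N$ are large and $p$ is small.

We first normalize the algorithm.
By conditioning on its seed, we may assume that it is deterministic.
We increase $K$ to the largest value permitted by \eqref{eq:regime} and set
\[
 q:=NK,\qquad d:=2q,\qquad k:=n-d.
\]
Then $m\le q\le(\e-\delta)m$.
Let $\YY_t$ be the span of the vectors $\bm y$ of the first $t$ operations.
The algorithm knows $A$ and $B$ on $\YY_t$.
A product with $\bm y\in\YY_{t-1}$, or a solve with $\bm v\in(z_jB-A)\YY_{t-1}$, can be answered without access to the pencil.
We omit such operations and append new ones at the end, so that there are exactly $K$ solves at each point and exactly $q$ products, and $\dim\YY_t=t$ for $t\le d$.

Let $\YY:=\YY_d$.
Choose unitary matrices $[Y,Y_\perp]$ and $[W,W_\perp]$, depending only on the answers, with $\mathcal R(Y)=\YY$ and $\mathcal R(W)=A\YY$.
Then
\begin{equation}
 [W,W_\perp]^\HH(zB-A)[Y,Y_\perp]=
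 \begin{pmatrix}zB_{11}-A_{11}&zB_{12}-A_{12}\\ zB_{21}&zB_{22}-A_{22}\end{pmatrix}.
 \label{eq:blocks}
\end{equation}
The first block column is known and the second is not.

The proof estimates the determinant of $A_{22}\in\CC^{k\times k}$ in two ways.
Solves on $\Gamma$ keep $|\det A_{22}|^2$ below about $k!\,(n/m)^q$.
On the other hand, if the algorithm succeeds, the pencil must look as if all solves had been made at the center of $\Omega$.
In that case $|\det A_{22}|^2$ is about $k!\,(\e n/q)^q$.
These two estimates are incompatible when $q\le(\e-\delta)m$.

\subsection{The pencil after adaptive solves}
For products, it is known that the unexplored part of a Wishart or Gaussian matrix keeps its form; see \cite{BHSW} and \cite[Theorem~5.1]{DMMM}.
The following proposition extends this principle to solves.
Each solve contributes one determinant to the density.

\begin{proposition}
\label{prop:posterior}
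Given the first $t$ answers, the restriction of $(A,B)$ to $\YY_t^\perp$, written in an orthonormal basis, is tilted Gaussian with polynomial $\prod\det(zB-A)$.
The product runs over the shifts $z$ of the solves made so far, with multiplicity.
\end{proposition}
\begin{proof}
We use induction on $t$.
A product reveals some coordinates of the unknown part and so only restricts the density.
For a solve with shift $z$, make the unitary change of coordinates
\begin{equation}
 T:=\frac{zB-A}{\sqrt{1+\rho^2}},\qquad T':=\frac{B+\overline zA}{\sqrt{1+\rho^2}}.
 \label{eq:rotate}
\end{equation}
We first reveal $\bm y=T^{-1}\bm v'$, where $\bm v'=\bm v/\sqrt{1+\rho^2}$.
Consider the map $(T,T')\mapsto\bm y$ on the affine space of pairs consistent with the earlier answers, where $T$ is nonsingular.
Its differential is $\mathcal D:{\rm d}T\mapsto-T^{-1}({\rm d}T)\bm y$, where ${\rm d}T$ is any matrix vanishing on $\YY_{t-1}$.
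Since $\bm y\notin\YY_{t-1}$, this differential is onto, and its real normal Jacobian is
\[
 \det(\mathcal D\mathcal D^\HH)=\dist(\bm y,\YY_{t-1})^{2n}\,|\det T|^{-2}.
\]
The fiber over $\bm y$ is defined by the affine condition $T\bm y=\bm v'$, and the first factor is constant on it.
By the coarea formula, the conditional density on the fiber is proportional to the previous density multiplied by $|\det T|^2$.
We then reveal $T'\bm y$, which again only restricts the density.
\end{proof}

\begin{proposition}
\label{prop:small}
With probability at least $1-2/n$,
\begin{equation}
 |\det A_{22}|^2\le R:=n^3p^{-q}\,k!.
 \label{eq:small}
\end{equation}
\end{proposition}
\begin{proof}
Let $\bm u_t$ be a unit vector in $\YY_t\cap\YY_{t-1}^\perp$, and let $\Pi_t$ be the orthogonal projector onto $(A\YY_{t-1})^\perp$, which has rank $n-t+1$.
Then $|\det A_{11}|=\prod_{t=1}^d\|\Pi_tA\bm u_t\|$.

Suppose that operation $t$ is a solve, and consider the stage of the preceding proof at which $\bm y$ has been revealed but $T'\bm y$ has not.
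The vector $T\bm u_t$ is then known, and the entries of $T'\bm u_t$ are coordinates of a tilted Gaussian vector.
From \eqref{eq:rotate},
\[
 \|\Pi_tA\bm u_t\|^2=p\,\|\Pi_t(T'\bm u_t-z^{-1}T\bm u_t)\|^2.
\]
By Proposition~\ref{prop:tilt}(i), this conditionally dominates $p\gamma_{n-t+1}$.
If operation $t$ is a product, $\|\Pi_tA\bm u_t\|^2$ conditionally dominates $\gamma_{n-t+1}$.

Put $p_t=p$ for a solve and $p_t=1$ for a product.
Since $\E\gamma_{n-t+1}^{-1}=1/(n-t)$, each factor $p_t(n-t)\|\Pi_tA\bm u_t\|^{-2}$ has conditional expectation at most 1 given the earlier answers.
As $\prod_tp_t=p^q$, we obtain
\[
 \E|\det A_{11}|^{-2}\le p^{-q}\frac{(k-1)!}{(n-1)!}.
\]
Also $\E|\det A|^2=n!$ and $|\det A|=|\det A_{11}||\det A_{22}|$.
Two applications of Markov's inequality give \eqref{eq:small}.
\end{proof}

\subsection{Comparison with solves at the center}
Given all answers, the unknown blocks in \eqref{eq:blocks} have density $|P|^2/\mathcal Z$ with respect to the Gaussian distribution, where
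\[
 P:=\prod_{j=1}^N\det(z_jB-A)^K
\]
and $\mathcal Z$ is the Gaussian mean of $|P|^2$ over these blocks.
Replacing every $z_j$ by 0 would give the density $|\det A_{22}|^{2q}/\nu_q$, where, for a Gaussian $Z\in\CC^{k\times k}$,
\begin{equation}
 \nu_s:=\E|\det Z|^{2s}=\prod_{i=1}^k\E\gamma_i^s,\qquad
 \frac{\nu_{s+1}}{\nu_s}=\frac{(k+s)!}{s!}.
 \label{eq:moments}
\end{equation}
To compare the two densities, we need a lower bound on $\mathcal Z$ that is valid for arbitrary answers.
Any Petrov--Galerkin projection onto $\YY$ whose test space is close to $A\YY$ provides one.

\begin{proposition}
\label{prop:normal}
Let $\widetilde W\in\CC^{n\times d}$ satisfy $\|\widetilde W-W\|\le\tau\le1/2$, and put $\chi(z):=\det\bigl(\widetilde W^\HH(zB-A)Y\bigr)$.
Then
\[
 \mathcal Z\ge\e^{-4nd\tau^2}\,\nu_q\,|\det A_{11}|^{2q}\prod_{j=1}^N\left|\frac{\chi(z_j)}{\chi(0)}\right|^{2K}.
\]
\end{proposition}
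\begin{proof}
Let $D:=-(\widetilde W^\HH W)^{-1}\widetilde W^\HH W_\perp\in\CC^{d\times k}$.
Then $\|D\|\le2\tau$ and
\[
 \chi(z)=\det(\widetilde W^\HH W)\det(zB_{11}-A_{11}-zDB_{21}).
\]
Evaluate \eqref{eq:blocks} at $A_{22}=Z$, $A_{12}=DZ$, $B_{12}=O$ and $B_{22}=O$.
Subtracting $D$ times the second block row from the first shows that its determinant has modulus $|\det A_{11}|\,|\chi(z)/\chi(0)|\,|\det Z|$.
For fixed $Z$, apply Proposition~\ref{prop:tilt}(ii) at this point in the variables $(A_{12},B_{12},B_{22})$, and then average over $Z$.
This gives
\[
 \mathcal Z\ge|\det A_{11}|^{2q}\prod_{j=1}^N\left|\frac{\chi(z_j)}{\chi(0)}\right|^{2K}
 \E\bigl[|\det Z|^{2q}\e^{-\|DZ\|_{\rm F}^2}\bigr].
\]
The substitution $Z=(I+D^\HH D)^{-1/2}Z'$ shows that the last expectation equals $\nu_q\det(I+D^\HH D)^{-k-q}$.
Since $k+q\le n$, this is at least $\nu_q\e^{-n\|D\|_{\rm F}^2}\ge\nu_q\e^{-4nd\tau^2}$.
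\end{proof}

The inequality holds for all admissible $\widetilde W$ simultaneously, so $\widetilde W$ may be chosen with knowledge of the whole pencil.
When the algorithm succeeds, the eigenvalues in $\Omega$ are nearly zeros of $\chi$, and their contributions to $|P|^2$ and $\mathcal Z$ cancel.
We use the freedom in $\widetilde W$ to keep the other zeros away from the quadrature points.

\begin{proposition}
\label{prop:compare}
There is an event $\mathcal E$ of probability $1-O(1/n)$ such that, whenever $\mathcal E$ occurs and the algorithm succeeds,
\[
 \frac{|P|^2}{\mathcal Z}\le\e^{\Delta}\,\frac{|\det A_{22}|^{2q}}{\nu_q},
 \qquad\text{where}\quad
 \Delta=O\Bigl(\frac{q^2}{N}\log\frac Np+q\log n\Bigr)
\]
is deterministic.
\end{proposition}
\begin{proof}
Put $h:=(p/N)^2$ and $b:=3m/N+2\log n$.
Then $n^{-4}\le h\le1/6$ and $h^{2/3}n\le m/N$.
Let $\mathcal E$ be the event that \eqref{eq:regular} and the following statements hold:
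\begin{align}
 &\smin(zB-A)\ge n^{-2},\quad\LL_{h\sqrt n}(zB-A)\le b
 &&\text{for }z\in\{0,z_1,\dots,z_N\},\label{eq:E1}\\
 &\textstyle\prod_{\lambda_i\notin\Omega}\bigl(1+|\rho/\lambda_i|^N\bigr)\le n\e^m,\label{eq:E2}\\
 &\|(\theta B-A)\bm x\|\ge n^{-2}\dist(\bm x,\YY)
 &&\text{for all outputs $\theta$ and all }\bm x.\label{eq:E3}
\end{align}
By Proposition~\ref{prop:sing}, \eqref{eq:E1} fails with probability at most $2(N+1)n^{-2}$.
For $N\ge4$, we have $\int_{|z|\ge\rho}|\rho/z|^N{\rm d}\mu\le2m/(N-2)\le m$, so \eqref{eq:poisson1} shows that \eqref{eq:E2} fails with probability at most $1/n$.
For \eqref{eq:E3}, condition on the answers, and let $U\in\CC^{n\times k}$ have orthonormal columns orthogonal to $(\theta B-A)\YY$.
Then
\[
 U^\HH(\theta B-A)\bm x=\bigl[U^\HH(\theta B-A)Y_\perp\bigr]Y_\perp^\HH\bm x.
\]
After division by $\sqrt{1+|\theta|^2}$, the entries in brackets are orthonormal coordinates of the unknown part of the pencil.
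By Propositions~\ref{prop:posterior} and \ref{prop:sing}(i), \eqref{eq:E3} fails with probability at most $n^{-2}$ per output.
Thus $\Pr[\mathcal E]=1-O(1/n)$.
From now on, fix a pencil in $\mathcal E$ on which the algorithm succeeds.

First, we replace $\YY$ by a nearby subspace that contains the target eigenvectors.
For $\lambda_i\in\Omega$, \eqref{eq:E3} gives $\dist(\bm x_i,\YY)\le3n^{5/2}n^{-20}$.
Hence
\[
 F:=\sum_{\lambda_i\in\Omega}(I-YY^\HH)\bm x_i\widetilde{\bm x}_i^\HH
\]
satisfies $\|F\|\le3n^{-27/2}$, and $(I-F)\bm x_i\in\YY$ for $\lambda_i\in\Omega$.
The subspace $(I-F)^{-1}\YY$ contains all these $\bm x_i$.
The polar factor $\widetilde Y$ of $(I-F)^{-1}Y$ is an orthonormal basis of it with $\|\widetilde Y-Y\|=O(n^{-27/2})$.

Next, we choose the test space.
For $z\in\{0,z_1,\dots,z_N\}$, let $U_z$ be an orthonormal basis of $\mathcal R((zB-A)\widetilde Y)$.
Take $\widetilde W=W+hn^{-1/2}G$ with an auxiliary Gaussian $G\in\CC^{n\times d}$.
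Each $\widetilde W^\HH U_z$ is $hn^{-1/2}$ times the sum of a fixed and a Gaussian matrix.
By Proposition~\ref{prop:sing} and the Gaussian norm bound, the inequalities
\[
 \|\widetilde W-W\|\le3h,\qquad\smin(\widetilde W^\HH U_z)\ge hn^{-5/2},\qquad
 \LL_{h^2}(\widetilde W^\HH U_z)\le b
\]
hold for all these $z$ with positive probability.
Fix such a $\widetilde W$, and put $T(z):=\widetilde W^\HH(zB-A)\widetilde Y$ and $\widetilde\chi(z):=\det T(z)$.
Factoring $T(z)$ through $U_z$ and using \eqref{eq:subadd} and \eqref{eq:E1}, we obtain
\begin{equation}
 \smin(T(z))\ge n^{-9},\qquad\LL_{h^3\sqrt n}(T(z))\le2b,\qquad z\in\{0,z_1,\dots,z_N\}.
 \label{eq:T}
\end{equation}
At these points, replacing $\widetilde Y$ by $Y$ changes $T(z)$ by $O(n^{-13})$.
Consequently $1/2\le|\chi(z)/\widetilde\chi(z)|\le2$ there.

We now bound the effect of the zeros $\xi$ of $\widetilde\chi$.
There are at most $d$ of them, counted with multiplicity, and they include every $\lambda_i\in\Omega$.
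Let $s:=h^4/5$.
On the circle $|z-z_j|=s$, we have $\|T(z)-T(z_j)\|\le h^4\sqrt n$.
Weyl's inequality, the bound $\log(1+hx)\le h+\log_+x$ and \eqref{eq:T} give
\[
 \log\left|\frac{\widetilde\chi(z)}{\widetilde\chi(z_j)}\right|
 \le\sum_{i=1}^d\log\Bigl(1+\frac{h^4\sqrt n}{\sigma_i(T(z_j))}\Bigr)\le hd+2b\le3b.
\]
By Jensen's formula,
\begin{equation}
 \sum_\xi\log_+\frac s{|\xi-z_j|}\le3b,\qquad j=1,\dots,N.
 \label{eq:jensen}
\end{equation}
Suppose that $t:=|1-(\rho/\xi)^N|\le1/2$.
Then $(\rho/\xi)^N=\e^\zeta$ with $|\zeta|\le2t$.
So $\xi=z_j\e^{-\zeta/N}$ for some $j$, and $|\xi-z_j|\le4\rho t/N\le t$.
Since $s\le1/2$, every zero therefore satisfies
\[
 -\log|1-(\rho/\xi)^N|\le\log\frac1s+\sum_{j=1}^N\log_+\frac s{|\xi-z_j|}.
\]
Set aside one copy of each $\lambda_i\in\Omega$, and sum this inequality over the remaining zeros.
With \eqref{eq:jensen} and then \eqref{eq:E2}, we find
\begin{align*}
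 \prod_{j=1}^N\left|\frac{\widetilde\chi(z_j)}{\widetilde\chi(0)}\right|
 &=\prod_\xi|1-(\rho/\xi)^N|
 \ge s^d\e^{-3Nb}\prod_{\lambda_i\in\Omega}|1-(\rho/\lambda_i)^N|\\
 &\ge\frac{s^d\e^{-3Nb}}{n\e^m}\prod_{i=1}^n|1-(\rho/\lambda_i)^N|
 =\frac{s^d\e^{-3Nb}}{n\e^m}\prod_{j=1}^N\left|\frac{\det(z_jB-A)}{\det A}\right|.
\end{align*}

Finally, passing from $\widetilde\chi$ to $\chi$ loses at most a factor $4^N$.
Proposition~\ref{prop:normal} with $\tau=3h$ now gives $\mathcal Z\ge\e^{-\Delta}\nu_q|P|^2/|\det A_{22}|^{2q}$, where
\[
 \Delta=36h^2nd+2K\bigl(d\log(1/s)+3Nb+m+\log n+N\log4\bigr).
\]
Since $K=q/N$, $d=2q$, $m\le q$ and $h^2n\le m/N$, this has the stated order.
\end{proof}

\subsection{The lower bound}
Propositions~\ref{prop:small} and \ref{prop:compare} yield our main result.

\begin{theorem}
\label{thm:lower}
For every $0<\delta<1/2$, there is a constant $c_\delta$ with the following property.
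If
\[
 c_\delta\log^2n\le m\le n/c_\delta,\qquad N\ge c_\delta\log^2(n/m),\qquad NK\le(\e-\delta)m,
\]
then every $(N,K)$-algorithm succeeds on a Gaussian pencil with probability $O(1/n)$.
\end{theorem}
\begin{proof}
Let $\mathcal S$ be the event that the algorithm succeeds, $\mathcal E$ occurs and \eqref{eq:small} holds.
It suffices to show that $\Pr[\mathcal S]\le1/n$.
Put $u:=\lfloor\delta q/(16\log(2/p))\rfloor\le q/2$.
By Propositions~\ref{prop:posterior} and \ref{prop:compare}, the conditional probability of $\mathcal S$ given the answers is at most
\begin{equation}
 \frac{\e^\Delta}{\nu_q}\E\bigl[|\det Z|^{2q}\,\bm 1_{\{|\det Z|^2\le R\}}\bigr]
 \le\e^\Delta\frac{R^u\nu_{q-u}}{\nu_q}
 =\e^\Delta\prod_{s=q-u}^{q-1}\frac{R\nu_s}{\nu_{s+1}}.
 \label{eq:final}
\end{equation}
From \eqref{eq:moments}, $\nu_{s+1}/\nu_s\ge k!\,k^s/s!$.
For the indices in the product, $s!\le q!\,(2/q)^{q-s}$.
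We also have $k/q\le1/p$ and $q!\le n(q/\e)^q$.
Hence
\[
 \frac{R\nu_s}{\nu_{s+1}}\le\frac{n^3s!}{p^qk^s}
 \le n^4\Bigl(\frac q{\e pk}\Bigr)^q\Bigl(\frac2p\Bigr)^u.
\]
Now $pk\ge(1-6p)m$.
For large $c_\delta$, it follows that
\[
 \frac q{\e pk}\le\frac{1-\delta/\e}{1-6p}\le\e^{-\delta/4},\qquad
 n^4\le\e^{\delta q/16},\qquad(2/p)^u\le\e^{\delta q/16}.
\]
Each factor in the product in \eqref{eq:final} is thus at most $\e^{-\delta q/8}$.
Since $u\ge\delta q/(32\log(2/p))$, we obtain
\[
 \Pr[\mathcal S]\le\exp\Bigl(\Delta-\frac{\delta^2q^2}{256\log(2/p)}\Bigr).
\]
Because $N\ge c_\delta\log^2(1/p)$ and $q\ge c_\delta\log^2n$, the quantity
\[
 \frac{\Delta\log(2/p)}{q^2}
 =O\Bigl(\frac{\log(N/p)\log(2/p)}N+\frac{\log^2n}q\Bigr)
\]
is at most $\delta^2/512$ for large $c_\delta$.
Therefore $\Pr[\mathcal S]\le\exp\bigl(-\delta^2q^2/(512\log(2/p))\bigr)\le1/n$, which completes the proof.
\end{proof}

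\section{Error analysis of the block SS subspace with many moments}
\label{sec:error}
We now show that the subspace \eqref{eq:krylov} attains the constant $\e$.
This requires a bound on the effect of $\beta_i$ in \eqref{eq:old} with the correct constant in the exponent.

\subsection{Approximate eigenvectors in the block Krylov subspace}
For $r>0$, let
\[
 G_r(x,y):=\log\left|\frac{r^2-\overline yx}{r(x-y)}\right|,\qquad|x|,|y|<r,
\]
be the Green function of the disk of radius $r$.
The next proposition holds for any fixed $C$ with simple eigenvalues.
Its proof uses the matrix Blaschke products of Potapov \cite{Potapov}.

\begin{proposition}
\label{prop:potapov}
Let $V\in\CC^{n\times L}$ be Gaussian.
For all $j$, and for $|\lambda_i|<r$, put
\[
 a_j:=2\sqrt M\,\|\widetilde{\bm x}_j^\HH V\|\,|\lambda_j/r|^M,\qquad
 b_i:=n\exp\Bigl(\frac1L\sum_{j\ne i,\ |\lambda_j|<r}G_r(\lambda_i,\lambda_j)\Bigr).
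\]
With probability at least $1-1/n$, for each $i$ with $|\lambda_i|<r$ there is $\bm s_i\in\mathcal K_M^\square(C,V)$ such that
\[
 |\widetilde{\bm x}_j^\HH\bm s_i-\delta_{ij}|\le a_jb_i,\qquad j=1,\dots,n.
\]
\end{proposition}
\begin{proof}
Write $\bm g_j:=\widetilde{\bm x}_j^\HH V\in\CC^{1\times L}$, and fix $i$.
Start with $\Theta(z)=I_L$.
For each $j\ne i$ with $|\lambda_j|<r$ in turn, choose a unit vector $\bm u$ such that $\bm g_j\Theta(\lambda_j)$ is a multiple of $\bm u^\HH$, and multiply $\Theta(z)$ on the right by
\[
 I-\bm u\bm u^\HH+\frac{r(z-\lambda_j)}{r^2-\overline\lambda_jz}\,\bm u\bm u^\HH.
\]
The final $\Theta$ is analytic with $\|\Theta(z)\|\le1$ on $|z|\le r$.
It satisfies $\bm g_j\Theta(\lambda_j)=\bm 0$ for all these $j$, and $|\det\Theta(\lambda_i)|^{1/L}=n/b_i$.
Choose a unit vector $\bm w$ with $\|\Theta(\lambda_i)\bm w\|\ge n/b_i$.

Let $V':=(I-\bm x_i\bm x_i^\HH)V$.
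For $j\ne i$, we have $\bm g_j=\widetilde{\bm x}_j^\HH V'$, so $\Theta$ and $\bm w$ depend only on $V'$.
Moreover, $\bm g_i=\bm x_i^\HH V+\widetilde{\bm x}_i^\HH V'$, and $\bm x_i^\HH V$ is Gaussian and independent of $V'$.
Hence $|\bm g_i\Theta(\lambda_i)\bm w|\ge1/b_i$, except with probability at most $n^{-2}$.
In that case the function
\[
 \bm\phi(z):=\frac{\Theta(z)\bm w}{\bm g_i\Theta(\lambda_i)\bm w}=\sum_{k\ge0}\bm\phi_kz^k
\]
satisfies $\|\bm\phi(z)\|\le b_i$ on $|z|\le r$, and $\bm g_j\bm\phi(\lambda_j)=\delta_{ij}$ for $|\lambda_j|<r$.

Put $\bm\psi(z):=\sum_{k<M}\bm\phi_kz^k$ and $\bm s_i:=\sum_{k<M}C^kV\bm\phi_k$, so that $\widetilde{\bm x}_j^\HH\bm s_i=\bm g_j\bm\psi(\lambda_j)$.
Parseval's identity gives $\sum_k\|\bm\phi_k\|^2r^{2k}\le b_i^2$.
Therefore $\|\bm\psi(z)\|\le\sqrt M\,b_i|z/r|^M$ for $|z|\ge r$.
The maximum principle applied to $(\bm\phi-\bm\psi)/z^M$ then gives $\|\bm\phi(z)-\bm\psi(z)\|\le2\sqrt M\,b_i|z/r|^M$ for $|z|\le r$.
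These two estimates prove the claim for $i$, and a union bound over $i$ finishes the proof.
\end{proof}

\subsection{Error bound for Gaussian pencils}
\begin{theorem}
\label{thm:error}
Let $A$, $B$ and $V$ be independent and Gaussian, and fix $\delta>0$.
Let $n\to\infty$, with parameters depending on $n$ such that
\[
 \log n\ll M\le N,\qquad LM\le n,\qquad r:=\sqrt{LM/n}\ge(1+\delta)\rho.
\]
Then, with probability $1-O(1/n)$, every eigenpair with $|\lambda_i|<r$ satisfies
\begin{equation}
 \|(I-\mathcal P^{(\ell)})\bm x_i\|\le
 \exp\Bigl[\frac M2\Bigl(1-\frac{|\lambda_i|^2}{r^2}\Bigr)+o(N\ell)\Bigr]
 \Bigl(\frac{\max\{\rho,|\lambda_i|\}}r\Bigr)^{N\ell},
 \label{eq:new}
\end{equation}
where the term $o(N\ell)$ is deterministic and independent of $i$.
\end{theorem}
\begin{proof}
We first estimate $b_i$.
Since ${\rm d}\mu\le\frac n\pi{\rm d}^2y$ and $0\le G_r(x,y)\le\log(2r/|x-y|)$,
\[
 \int_{|y|<r}G_r(x,y)\,{\rm d}\mu(y)\le\Phi(x):=\frac n2(r^2-|x|^2),\qquad
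 \int_{|y|<r}G_r^2\,\e^{G_r}\,{\rm d}\mu(y)=O(nr^2).
\]
Let $t:=\sqrt{\log n/(LM)}\le1$.
Apply \eqref{eq:poisson2} with $w=\e^{-t\Phi}$ and $u=\e^{tG_r}-1\le tG_r+t^2G_r^2\e^{G_r}$, both extended by zero outside the disk.
This gives
\[
 \E\sum_{|\lambda_i|<r}\exp\Bigl(t\sum_{j\ne i,\ |\lambda_j|<r}G_r(\lambda_i,\lambda_j)-t\Phi(\lambda_i)\Bigr)
 \le n\,\e^{O(t^2LM)}=n^{O(1)}.
\]
We use Markov's inequality, Proposition~\ref{prop:regular} and the bound $\|V\|\le3\sqrt n$.
With probability $1-O(1/n)$, the conclusion of Proposition~\ref{prop:potapov} holds together with
\begin{equation}
 \log b_i\le\frac M2\Bigl(1-\frac{|\lambda_i|^2}{r^2}\Bigr)+O\bigl(\sqrt{M\log n}\bigr),\qquad
 a_j\le n^{O(1)}|\lambda_j/r|^M.
 \label{eq:ab}
\end{equation}

Next, we remove the errors at the inner eigenvalues.
Let $\kappa:=(\log n/M)^{1/5}\to0$ and $J:=\{j:|\lambda_j|^2\le(1-\kappa)r^2\}$.
For $0<x\le1-\kappa$, we have $\log x+1-x\le-\kappa^2/2$.
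Thus, for $j\in J$ and large $n$,
\[
 a_jb_j\le\exp\bigl(-M\kappa^2/4+O(M\kappa^{5/2})\bigr)\le n^{-2},
\]
because $\log n=M\kappa^5$.
In particular, $\sum_{j\in J}a_jb_j\le1/2$.
Let $E$ be the matrix with entries $\widetilde{\bm x}_j^\HH\bm s_i-\delta_{ij}$, for rows $1\le j\le n$ and columns $i\in J$, and let $E_J$ consist of its rows in $J$.
Then $|(EE_J^k)_{ji}|\le2^{-k}a_jb_i$ for $k\ge0$, so the Neumann series of $(I+E_J)^{-1}$ converges.
The columns of $[\bm s_i]_{i\in J}(I+E_J)^{-1}$ lie in $\mathcal K_M^\square(C,V)$ and have the form
\[
 \bm s_i'=\bm x_i+\sum_{j\notin J}c_{ji}\bm x_j,\qquad|c_{ji}|\le2a_jb_i.
\]

Finally, we apply the filter.
Put $\rho_i:=\max\{\rho,|\lambda_i|\}$, so that $|f(\lambda_i)|\ge\frac12(\rho/\rho_i)^N$.
For $j\notin J$ and large $n$, we have $|\lambda_j|\ge(1+\delta/2)\rho$ and hence $|f(\lambda_j)|\le2|\rho/\lambda_j|^N$.
By \eqref{eq:krylov}, the vector $f(C)^\ell\bm s_i'/f(\lambda_i)^\ell$ lies in $\mathcal R(\widehat S^{(\ell)})$.
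Its distance from $\bm x_i$ is at most
\[
 n^{O(1)}4^\ell b_i\Bigl(\frac{\rho_i}r\Bigr)^{N\ell}\max_{j\notin J}|\lambda_j/r|^{M-N\ell}
 \le n^{O(1)}4^\ell(1-\kappa)^{-N\ell/2}\,b_i\Bigl(\frac{\rho_i}r\Bigr)^{N\ell}.
\]
With \eqref{eq:ab}, this proves \eqref{eq:new} for $i\in J$.
For the remaining $i$ with $|\lambda_i|<r$, the right-hand side of \eqref{eq:new} is at least 1 once its factor $\e^{o(N\ell)}$ includes $(1-\kappa)^{-N\ell/2}$.
\end{proof}

\subsection{Optimality of a single sweep}
Assume that $m\ll n$, $\log n\ll M\le N$ and $LM\le n$, and put $\vartheta:=M/(N\ell)\le1$.
Since $(r/\rho)^2=(1-p)LM/m$, Theorem~\ref{thm:error} shows that, for fixed $\delta>0$ and with probability $1-O(1/n)$,
\begin{equation}
 LM\ge(1+\delta)\,\e^{\vartheta}m\quad\Longrightarrow\quad
 \max_{\lambda_i\in\Omega}\|(I-\mathcal P^{(\ell)})\bm x_i\|\le(1+\delta)^{-(1/2-o(1))N\ell}.
 \label{eq:rule}
\end{equation}
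The right-hand side is eventually smaller than any fixed negative power of $n$.
The cost is $NL\ell=LM/\vartheta$, so about $\e^\vartheta/\vartheta$ solves per eigenvalue are sufficient.
This number is about $9.07$ for $\vartheta=1/8$, $5.14$ for $\vartheta=1/4$ and $3.30$ for $\vartheta=1/2$.
It reaches its minimum $\e$ at $M=N$ and $\ell=1$.

\begin{theorem}
\label{thm:sharp}
Let $n\to\infty$ with $\log^2n\ll m\ll n$ and $\log n+\log^2(n/m)\ll N\ll m$.
Let $K_*$ be the least $K$ for which some $(N,K)$-algorithm succeeds on a Gaussian pencil with probability at least $1/2$.
Then
\[
 NK_*=(\e+o(1))\,m.
\]
The upper bound is attained by residual minimization over the block SS subspace with $M=N$, $\ell=1$ and Gaussian $V$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:lower} gives the lower bound.
For the upper bound, fix $\delta>0$ and take $L=\lceil(1+\delta)\e m/N\rceil$.
Forming $\widehat S^{(1)}$ takes $L$ products and $L$ solves at each point, and $NL=(1+\delta+o(1))\e m$.
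The answers determine $AY$ and $BY$ for an orthonormal basis $Y$ of $\mathcal R(\widehat S^{(1)})$.
They therefore determine the set
\[
 \Sigma:=\{z:\smin((zB-A)Y)\le n^{-27}\}.
\]
By \eqref{eq:rule} and \eqref{eq:regular}, with probability $1-O(1/n)$, this set contains all eigenvalues in $\Omega$.
By \eqref{eq:regular}, we also have
\[
 \smin(zB-A)\ge\frac{\smin(B)}{\|(zI-C)^{-1}\|}\ge n^{-6}\min_i|z-\lambda_i|.
\]
So every point of $\Sigma$ is within $n^{-21}$ of an eigenvalue.
A maximal $n^{-20}$-separated subset of $\Sigma$ thus has at most $n$ points, and the algorithm succeeds by returning it.
Since $\delta$ is arbitrary, the theorem follows.
\end{proof}

The same argument shows that the coefficient $M/2$ in \eqref{eq:new} cannot be replaced by $cM$ with $0\le c<1/2$.
Otherwise $(\e^{2c}+o(1))m$ solves would suffice, contrary to Theorem~\ref{thm:lower}.

Theorem~\ref{thm:error} also shows where the additional solves go.
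Let $M=N$, $\ell=1$ and $NL\sim(1+\delta)\e m$.
Then \eqref{eq:new} is exponentially small in $N$ on $|\lambda_i|\le cr$ for every fixed $c<1$.
The subspace thus contains about $NL$ accurate eigenvectors, but most belong to unwanted eigenvalues in the annulus $\rho<|z|<r$, where $r\approx\sqrt\e\,\rho$ for small $\delta$.
The radius $\sqrt\e\,\rho$ is that of the disk over which $\log|z/\rho|$ has mean zero.
The same annulus is known as the forbidden region for the zeros of a Gaussian entire function conditioned on a hole \cite{GN,NW}; our proofs do not use those results.

The loss disappears if the points leave $\Gamma$.
In the regime of Theorem~\ref{thm:sharp}, keep the target $\Omega$, put the points on $|z|=\rho/2$, and take $M=N$, $\ell=1$ and $L=\lceil(1+\delta)m/N\rceil$.
Apply Theorem~\ref{thm:error} with $\rho/2$ in place of $\rho$.
For $\lambda_i\in\Omega$ and large $n$, we have $x:=|\lambda_i/r|^2\le1/(1+\delta/2)$, and the error is at most
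\[
 \exp\Bigl[\frac N2\bigl(1-x+\log\max\{x,1/4\}+o(1)\bigr)\Bigr].
\]
This is exponentially small in $N$, uniformly in such $x$.
With the same extraction, $(1+o(1))m$ solves therefore suffice.

\section{Conclusions}
\label{sec:conclusions}
We determined how far the exchange of right-hand sides for moments in \cite{IDS} can be taken for Gaussian pencils and the trapezoidal rule on a circle about the origin.
In the regime of Theorem~\ref{thm:sharp}, raising $M$ to $N$ brings the cost down to $\e$ solves per eigenvalue.
No algorithm of Definition~\ref{def:alg} does asymptotically better, so adaptivity and iteration give no leading-order gain over one parallel sweep.
Moving the points inside the region saves the remaining factor $\e$.

The results are asymptotic, and we have not optimized $c_\delta$ or the accuracy $n^{-20}$.
We have not determined the best total cost when the points are used unequally or adjoint operations are allowed.
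Hermitian pencils and other contours, including the setting of the experiments in \cite{IDS}, remain to be treated.
The upper bounds use ill-conditioned bases when $M$ is large, and it is open how closely they can be approached in fixed precision.

\end{document}
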